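# When is the bid/ask average a linear pricing rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law invariant risk function extends the prices of an incomplete, possibly imperfect, market to bid and ask prices for every pay-off. We ask when their average, the mid price, is additive. The market is assumed to be nowhere complete (for instance, finitely many securities on an atomless space) and free of good deals with a margin. Then an additive mid price is always the variance-optimal price. If the market pays a risk premium, additivity also forces the bid and ask prices to be those of a multiple of the Standard Deviation, unless the variance-optimal discount factor takes values in an arithmetic progression. For a progression of step $a$, the admissible discount factors are described by a variance bound up to an error $a^2$, and this error is optimal. Under a risk premium, no coherent measure has an additive mid price. For the Conditional Value at Risk in a perfect market, we compute the exact distance from the mid price to the linear rules.

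*Keywords:* Incomplete and imperfect market; Law invariant risk measure; Mid price; Variance-optimal pricing; Convex order

## 1. Introduction

Risk functions are a standard tool for pricing what cannot be replicated. Cochrane and Saá-Requejo (2000) bounded prices by excluding high Sharpe ratios, and Jaschke and Küchler (2001) and Staum (2004) worked with coherent measures. Balbás et al. (2010) extended the pricing rule of an incomplete and imperfect market by means of a wider class of risk functions, which includes those generated by the deviations of Rockafellar et al. (2006).

Two passages of Balbás et al. (2010) suggest the question studied here. In their Section 7 the quotes of a pay-off that cannot be hedged are far apart, and the average of the two quotes is singled out as the reasonable value. In their Section 5 the extension generated by the Standard Deviation is compared with the linear extensions of Schweizer (1995) and Luenberger (2001). When is the bid/ask average itself a linear extension? This matters because positions are commonly marked at mid prices. If these are not additive, three positions that cancel exactly can be marked at a positive total value.

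For the Standard Deviation in a perfect market, the closed formula of Cochrane and Saá-Requejo (2000) shows that the mid price is the projection price. We prove a converse for law invariant risk functions, in markets that are nowhere complete and free of good deals with a margin. Additivity in a single market with a risk premium forces the prices of the Standard Deviation, apart from an arithmetic exception that we quantify sharply.

Three lines of research are close to this result. First, additivity amounts to central symmetry of the set of discount factors, as in the study of maxmin preferences on finite spaces by Rogers and Ryan (2012). The False Centre Theorem (Aitchison et al., 1971; Larman, 1974) obtains an ellipsoid from the symmetry of *all* sections through a point other than a centre. Here only one section is symmetric, and law invariance replaces the others.

Second, a law invariant convex pricing rule with a frictionless risky pay-off collapses to the mean (Castagnoli et al., 2004; Bellini et al., 2021; see Liebrich, 2026, for a recent unified treatment). Those theorems do not apply here, since hedging destroys the law invariance of prices.

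Third, Pomatto et al. (2020) and Whitmeyer (2026) characterize the variance through monotonicity in convex order and additivity over independent risks. We have no additivity over independent risks. Our proof shares with Pomatto et al. the idea that auxiliary noise can turn an inequality between variances into a comparison in convex order. Their noise is added to both risks and then cancelled by additivity. Ours must be arbitrarily small, and it is reused many times. To our knowledge, the present characterization has not been considered before.

Section 2 gives the setting and the two assumptions. Section 3 proves a comparison theorem for symmetric sets of discount factors. Section 4 contains the main result, Theorem 9, and its consequences for perfect and imperfect markets. Section 5 shows that the arithmetic exception occurs and that our bound for it is optimal. Section 6 treats the Conditional Value at Risk (*CVaR*). Section 7 gives examples, and Section 8 concludes.

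## 2. Preliminaries and notations

Let $(\Omega,\mathcal F,\mu)$ be a probability space, and let $p\in[1,\infty)$ and $q\in(1,\infty]$ be conjugate. Pay-offs are discounted. The attainable ones form a convex cone $Y\subset L^p$ that contains the constants. The pricing rule $\pi:Y\to\mathbb R$ is sub-additive and positively homogeneous, with $\pi(k)=k$ for constants. The market is *perfect* if $Y$ is a subspace and $\pi$ is linear. It has a *risk premium* if $\pi(y)<\mathbb E(y)$ for some $y\in Y$.

The risk function is
$$\rho(y)=\max\{-\mathbb E(yz);\ z\in\Delta_\rho\},$$
where $\Delta_\rho\subset\{z\in L^q;\ \mathbb E(z)=1\}$ is convex and $\sigma(L^q,L^p)$-compact. It is coherent if and only if $\Delta_\rho\subset L^q_+$. Throughout, $\rho$ is law invariant and $\rho\neq-\mathbb E$. We write $\sigma_2$ for the Standard Deviation. The function $c\sigma_2-\mathbb E$ corresponds to the set $\{z;\ \mathbb E(z)=1,\ \sigma_2(z)\le c\}$.

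Put
$$M=\{z\in L^q;\ \mathbb E(yz)\le\pi(y)\ \ \forall y\in Y\},\qquad D=M\cap\Delta_\rho .$$
A risk premium exists exactly when $1\notin M$. If $D\ne\emptyset$, Balbás et al. (2010, Theorem 4 and Proposition 5) show that the ask price of $g\in L^p$ is
$$\pi_\rho(g)=\inf_{y\in Y}\{\rho(y-g)+\pi(y)\}=\max_{z\in D}\mathbb E(gz).$$
The *mid price* and the *half spread* are
$$m(g)=\tfrac12\big(\pi_\rho(g)-\pi_\rho(-g)\big),\qquad s(g)=\tfrac12\big(\pi_\rho(g)+\pi_\rho(-g)\big).$$

**Proposition 1.** *Let $D\neq\emptyset$. Then $m$ is additive if and only if $D=2z^*-D$ for some $z^*\in D$. In that case $m(g)=\mathbb E(gz^*)$.*

**Proof.** Since $m$ is continuous and homogeneous, it is additive if and only if $m(g)=\mathbb E(gz^*)$ for some $z^*\in L^q$. This equality says that $\pi_\rho(g)-\mathbb E(gz^*)$, the support function of $D-z^*$, is even. □

The following two assumptions are in force from now on. Section 7 shows that neither can be dropped.

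**Assumption 1** (the market is nowhere complete). For every $A\in\mathcal F$ with $\mu(A)>0$ there is a non-null $w\in L^\infty$, vanishing outside $A$, such that $\mathbb E(wy)=0$ for all $y\in Y$.

**Assumption 2** (no good deals, with a margin). There are $\bar z\in M$ and $t\in(0,1)$ such that $\bar z\in 1+t(\Delta_\rho-1)$.

Assumption 1 is the thinness condition of Kingman and Robertson (1968), and it implies that $\mu$ is atomless. Assumption 2 says that the hedging problem remains bounded when $\rho$ is replaced by the slightly milder $t\rho-(1-t)\mathbb E$.

**Remark 1.** Suppose that every $y\in Y$ has the form $h_0+\sum_{i=1}^dh_iS_i$, where $S_1,\dots,S_d\in L^1$ are fixed and the $h_i$ are measurable for a $\sigma$-algebra $\mathcal G$. Suppose also that some uniform variable $R$ is independent of $\mathcal G$. Then Assumption 1 holds.

Indeed, $t\mapsto\mu(A\cap\{R\le t\}\mid\mathcal G)$ has a continuous version, so $A$ splits into $d+2$ sets $A_j$ of equal conditional probability. With $S_0=1$, choose a $\mathcal G$-measurable unit vector $(e_j)$ solving the $d+1$ equations $\sum_je_j\mathbb E(S_i1_{A_j}\mid\mathcal G)=0$, and take $w=\sum_je_j1_{A_j}$.

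This covers finitely many securities on an atomless space. It also covers discrete time trading in finitely many assets with an atomless last innovation, and any market whose pay-offs are jointly independent of some continuously distributed risk.

## 3. Symmetric sets of discount factors: randomization and comparison

We shall randomize discount factors on $\hat\Omega=\Omega\times[0,1]$, keeping the symbols $\mu$ and $\mathbb E$. Let $\mathcal K$ be the set of variables on $\hat\Omega$ that have the law of an element of $\Delta_\rho$. Put
$$\hat M=\{z\in L^q(\hat\Omega);\ \mathbb E(z\mid\mathcal F)\in M\},\qquad \hat D=\hat M\cap\mathcal K .$$
Membership in these sets depends only on the conditional law given $\mathcal F$, and every probability kernel is such a conditional law. Hence we may freely introduce independent variables. A *noise* is a centred variable independent of $\mathcal F$ and of the variables already in use.

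For integrable $X$ define
$$J(X)=\inf\{t>0;\ 1+(X-\mathbb EX)/t\in\mathcal K\},\qquad C_X(k)=\mathbb E(X-k)^+ .$$
For equal means, $X$ precedes $X'$ in convex order if and only if $C_X\le C_{X'}$. The first lemma collects standard facts (see Föllmer and Schied, 2016, Chapter 4).

**Lemma 2.** *The function $J$ is law invariant, sublinear, lower semi-continuous on $L^1$ and increasing in convex order. A variable $z$ with mean one lies in $\mathcal K$ if and only if $J(z)\le1$. For some constant $K$,*
$$K^{-1}\|X-\mathbb EX\|_q\le J(X)\le K\|X\|_\infty. \tag{1}$$

**Proof.** We claim that an integrable $z$ with mean one lies in $\mathcal K$ if and only if $\int_0^1F_z^{-1}F_g^{-1}\le\rho(-g)$ for all $g\in L^\infty$, where $F^{-1}$ denotes the quantile function. The integral is the supremum of $\mathbb E(zg')$ over the variables $g'$ distributed as $g$, so the condition is necessary. Conversely, it implies that a copy of $z$ on $\Omega$ satisfies $\mathbb E(zg)\le\rho(-g)\le \text{const}\,\|g\|_p$ for bounded $g$. This copy then lies in $L^q$ and, by density, in $\Delta_\rho$.

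As a function of $z$, the integral is convex, $L^1$-continuous and increasing in convex order. So $\mathcal K$ is convex, closed, and stable under decrease in convex order. This gives everything except (1).

The first inequality in (1) holds because $\Delta_\rho$ is bounded. For the second, condition a non-constant $z\in\Delta_\rho$ on the event $\{z>1\}$. The result is a two-valued element of $\mathcal K$, which dominates in convex order every variable of mean one lying between those two values. □

The next lemma removes randomization. It adapts the extreme point proof of Lyapunov's theorem (Lindenstrauss, 1966; Kingman and Robertson, 1968).

**Lemma 3.** *Let $z\in L^q(\hat\Omega)$, let $\xi$ be a variable on $\Omega$, and let $\varepsilon>0$. There is $z'\in L^q(\Omega)$ such that $\mathbb E(yz')=\mathbb E(yz)$ for all $y\in Y$, and such that $(z,\xi)$ and $(z',\xi)$ differ by at most $\varepsilon$ in each coordinate from two pairs with the same law.*

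**Proof.** Put $I=\lfloor z/\varepsilon\rfloor$, $A_j=\{\lfloor\xi/\varepsilon\rfloor=j\}$ and $f_i^0=\mu(I=i\mid\mathcal F)$. Consider the families $(f_i)_{i\in\mathbb Z}$ in $L^\infty_+(\Omega)$ with $\sum_if_i\le1$ and
$$\mathbb E(f_i1_{A_j}y)=\mathbb E(f^0_i1_{A_j}y)\qquad\text{for all } i,j \text{ and } y\in Y .$$
They form a non-empty convex set, which is compact for the product of the weak* topologies. Taking $y=1$ shows that $\sum_if_i=1$.

Let $(f_i)$ be an extreme point. Suppose that two of its components are at least $\delta>0$ on a non-null subset of some $A_j$. Assumption 1 gives a function $w$ supported on that subset with $|w|\le\delta$. Adding $\pm w$ to one component and $\mp w$ to the other contradicts extremality.

Hence $f_i=1_{\{I'=i\}}$ for a variable $I'$ on $\Omega$. The pairs $(I,\lfloor\xi/\varepsilon\rfloor)$ and $(I',\lfloor\xi/\varepsilon\rfloor)$ have the same law, and $\mathbb E(I'y)=\mathbb E(Iy)$ on $Y$. Take $z'=\varepsilon I'+\mathbb E(z-\varepsilon I\mid\mathcal F)$. □

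For the rest of the section, $D$ is symmetric about $z^*$. Call $z\in\hat M$ *inner* if $J(z)<1$. The centre $z^*$ is inner, since it is the midpoint of $\bar z$ and $2z^*-\bar z\in D$. Consequently $z^*+t(z-z^*)$ is inner whenever $z\in\hat D$ and $0\le t<1$.

**Lemma 4.** *The set $\hat D$ is symmetric about $z^*$.*

**Proof.** Let $z$ be inner, and apply Lemma 3 with $\xi=2z^*$. By (1), $J(z')\le J(z)+2K\varepsilon<1$ for small $\varepsilon$. So $z'\in D$, and therefore $2z^*-z'\in D$. It follows that $2z^*-z\in\hat M$ and
$$J(2z^*-z)\le J(2z^*-z')+4K\varepsilon\le1+4K\varepsilon .$$
Let $\varepsilon\to0$. A general $z\in\hat D$ is a limit of inner elements. □

From now until the end of the section we also assume that **$z^*$ is not constant**.

**Lemma 5.** *The elements of $\hat D$ have neither a common lower bound nor a common upper bound. If $V$ is a bounded noise and $B$ is an event independent of $V$, then $J(1_BV)\to0$ as $\mu(B)\to0$.*

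**Proof.** Let $\alpha$ and $\beta$ be the best common lower and upper bounds, and suppose that $\alpha>-\infty$. Fix $k<\beta$ and an inner $z$ with $\mu(z>k)>0$. Take $n$ so large that $E_n=\{|z|\le n\}$ meets $\{z>k\}$ with positive probability.

Let $B$ be an independent event of probability $\varepsilon$. On $B\cap E_n$, replace $z$ by an independent draw from the law of $z$ given $E_n$. The resulting $z'$ has the law of $z$, and $e=\mathbb E(z'-z\mid\mathcal F)$ satisfies $|e|\le2n\varepsilon$. So $z'-e$ is inner for small $\varepsilon$, and Lemma 4 gives $2z^*-z'+e\ge\alpha$.

Wherever $\mu(E_n\mid\mathcal F)>0$, the event $\{z'>k\}$ has positive conditional probability. There we obtain $2z^*\ge\alpha+k-2n\varepsilon$. Letting $\varepsilon\to0$, $n\to\infty$ and $k\to\beta$ gives $2z^*\ge\alpha+\beta$. In particular $\beta<\infty$.

In the same way, $\beta<\infty$ implies $2z^*\le\alpha+\beta$ and $\alpha>-\infty$. So if either bound were finite, $z^*$ would be constant.

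Now fix $L>0$ and $z\in\mathcal K$ with $\mu(z>1+L)>0$. Conditioning $z$ on a subset $B$ of $\{z>1+L\}$ gives $1+L'(1_B-\mu(B))$ with $L'\ge L$. Hence $J(1_B)\le1/L$ for all events of small probability. Likewise $J(-1_B)\to0$. Finally, $1_BV$ precedes $\|V\|_\infty(1_{B_1}-1_{B_2})$ in convex order, where $B_1,B_2$ are two halves of $B$. □

The *span* $a$ of a non-constant variable is the largest $a>0$ such that the variable takes its values in some progression $x_0+a\mathbb Z$. If there is no such progression, we put $a=0$. Let $a$ be the span of $z^*$. The closed group $H$ generated by the numbers $2(x-x')$, with $x,x'$ in the support of the law of $z^*$, is $2a\mathbb Z$ if $a>0$ and $\mathbb R$ if $a=0$.

Let $\Phi$ be the set of convex functions $\phi(x)=x^2+\psi(x)$ such that $\psi$ is $H$-periodic and $\min\psi=0$. For $a=0$ it contains only $x^2$. We have
$$0\le\psi\le a^2,\qquad|\psi'|\le4a. \tag{2}$$
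Indeed, $\psi''\ge-2$, the derivative $\psi'$ vanishes at every maximum of $\psi$, and maxima recur with period $2a$.

Every non-null $H$-invariant Radon measure is a positive multiple of $\phi''$ for some $\phi\in\Phi$, as one sees by normalizing its mass per period to $4a$ (or its density to $2$ if $a=0$). We shall also use the option replication formula: for integrable $X$ with mean $x$,
$$\int\big(C_X(k)-(x-k)^+\big)\,\phi''(dk)=\mathbb E\phi(X)-\phi(x)\in[0,\infty]. \tag{3}$$

The next lemma is the key step. We change the law of a discount factor without changing the law of its reflection. Symmetry then keeps the discount factor in $\hat D$.

**Lemma 6.** *Let $z$ be inner, let $\zeta\in\hat M$, and put $F=C_z-C_\zeta$. Suppose that $F>0$ outside a compact set and that $\int F\,d\phi''\in(0,\infty]$ for every $\phi\in\Phi$. Then $\zeta\in\hat D$.*

**Proof.** *Step 1: a correction of $F$.* Put $\Omega_n=\{|z^*|\le n,\ \mathbb E(|z|\mid\mathcal F)\le n\}$. Let $\mathcal U\subset C_c(\mathbb R)$ be spanned by the functions
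$$k\mapsto\mathbb E\big(b\,u(k-2z^*)\big),$$
where $u\in C_c^\infty(\mathbb R)$ and $b\in L^\infty(\Omega)$ is centred and vanishes outside some $\Omega_n$. We claim that $F+U>0$ for some $U\in\mathcal U$.

The set $O=\{U\in C_c(\mathbb R);\ F+U>0\}$ is convex and algebraically open. It contains $\chi(\varepsilon-F)$ whenever $\varepsilon>0$ and $\chi\in C_c(\mathbb R)$ satisfies $0\le\chi\le1$ and $\chi=1$ on $\{F\le0\}$.

If $O$ misses $\mathcal U$, some linear functional vanishes on $\mathcal U$ and is positive on $O$. Since $O$ is stable under addition of non-negative functions, this functional is a non-null positive Radon measure $\nu$. Letting $\varepsilon\to0$ and then $\chi\uparrow1$ gives $\int F\,d\nu\le0$.

On the other hand, the continuous function $f_u(x)=\int u(k-2x)\,\nu(dk)$ satisfies $\mathbb E(bf_u(z^*))=0$ for all the variables $b$ above. Hence $f_u$ is constant on the support of the law of $z^*$. As $u$ is arbitrary, $\nu$ is $H$-invariant, and this contradicts the hypothesis.

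So fix $U(k)=\sum_j\mathbb E(b_ju_j(k-2z^*))$ with $F+U>0$. Choose $n$ such that all the $b_j$ vanish outside $\Omega_n$ and all the $u_j$ vanish outside $[-n,n]$.

*Step 2: one exchange.* Let $V$ be a noise uniform on $[-5n,5n]$. On $\Omega_n$ we have $\mu(|z|\le2n\mid\mathcal F)\ge1/2$. So, on $\Omega_n$, the conditional density of $z+V$ is at least $1/(20n)$ on $[-3n,3n]$.

For $\varepsilon\in(0,1)$ and $t\in[0,1]$, let $x_t$ be chosen by an independent lottery. It equals $z+V$, $z$ or $\zeta$ with probabilities $\varepsilon$, $(1-\varepsilon)(1-t)$ and $(1-\varepsilon)t$. Then $x_t\in\hat M$. By Lemma 5, $x_0\in\hat D$ for all small $\varepsilon$. Fix such an $\varepsilon$, and take $\delta>0$ with
$$\delta\sum_j\|b_j\|_\infty\|u_j''\|_\infty\le\frac{\varepsilon}{20n}.$$

Suppose that $x_t\in\hat D$. Add to its conditional law the signed measure
$$\delta(1-\varepsilon)\sum_jb_j(\omega)\,u_j''\big(k-2z^*(\omega)\big)\,dk .$$
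This measure is carried by $[-3n,3n]$ and has zero mass and zero mean. By the choice of $\delta$, the sum is the conditional law of a variable $x'$. It satisfies $\mathbb E(x'\mid\mathcal F)=\mathbb E(x_t\mid\mathcal F)$ and
$$C_{x'}=C_{x_t}+\delta(1-\varepsilon)U .$$

The conditional laws of $2z^*-x'$ and $2z^*-x_t$ differ by $\delta(1-\varepsilon)\sum_jb_j(\omega)u_j''(-k)\,dk$. This averages to zero, because the $b_j$ are centred. The two reflections therefore have the same law and the same conditional mean. By Lemma 4, $2z^*-x_t\in\hat D$. Hence $2z^*-x'\in\hat D$, and by Lemma 4 again, $x'\in\hat D$.

*Step 3: iteration.* If $t+\delta\le1$, then
$$C_{x_{t+\delta}}=C_{x_t}-\delta(1-\varepsilon)F\le C_{x'},$$
so $x_{t+\delta}\in\hat D$ by Lemma 2. The admissible $\delta$ does not depend on $t$, and we may take $1/\delta$ to be an integer. After finitely many steps, $x_1\in\hat D$. As $\varepsilon\to0$, $x_1\to\zeta$ in $L^1$, and hence $J(\zeta)\le1$. □

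The first consequence is that only square integrable discount factors can occur.

**Proposition 7.** *$J(X)<\infty$ if and only if $X\in L^2$, and $J\le K'\|\cdot\|_2$ for some constant $K'$. In particular $p\ge2$.*

**Proof.** By Lemma 5 we can choose disjoint non-null events $B_n$ and an independent fair sign $\epsilon_0$ such that $\eta_n=n\epsilon_01_{B_n}$ are noises with $J(\eta_n)+\mathbb E|\eta_n|\le2^{-n}$. Their sum is unbounded in both directions and has finite $J$.

Let $X_0$ be any further noise with $J(X_0)<\infty$. Let $\eta$ be a positive multiple of $X_0+\sum_n\eta_n$, so small that $z^*+\eta$ is inner. Since $\eta$ is unbounded in both directions, the continuous function $G=C_{z^*+\eta}-C_{z^*}$ is positive everywhere. Thus
$$\Gamma=\inf_{\phi\in\Phi}\int G\,d\phi''>0,$$
because each $\phi''$ gives mass $4a$ to $[0,2a)$ when $a>0$. By (2) and the conditional form of (3), $\Gamma\ge\mathbb E(\eta^2)-a^2$. In particular $\Gamma=\infty$ if $X_0\notin L^2$.

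Fix $A=\{|z^*|\le n\}$ with $\mu(A)\ge1/2$. Let $X$ be a bounded noise with
$$\|X\|_2^2+4a\|X\|_2<\Gamma,$$
and put $\zeta=z^*+1_AX\in\hat M$. The function $C_\zeta-C_{z^*}$ has compact support. By (2) and (3), its integral against any $\phi''$ is at most $\|X\|_2^2+4a\|X\|_2$. So Lemma 6, applied to $z^*+\eta$ and $\zeta$, gives $J(\zeta)\le1$. Since $\mathbb E(\zeta\mid X)=1+\mu(A)X$, we get $J(X)\le2$.

If $\Gamma=\infty$, this holds for all bounded noises, which contradicts (1). Hence $X_0\in L^2$. Moreover $J\le K'\|\cdot\|_2$ on bounded variables by homogeneity, and on $L^2$ by lower semi-continuity. Now (1) gives $L^2\subset L^q$, that is, $p\ge2$. □

We can now remove the condition on the tails in Lemma 6.

**Theorem 8 (Comparison).** *Let $z\in\hat D$ and $\zeta\in\hat M\cap L^2$ satisfy*
$$\inf_{\phi\in\Phi}\big(\mathbb E\phi(z)-\mathbb E\phi(\zeta)\big)>0 .$$
*Then $\zeta\in\hat D$.*

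**Proof.** By (2) and Proposition 7, we may move $z$ slightly towards $z^*$ and assume that it is inner. Let $\zeta_n$ equal $\zeta$ on $\{|\zeta|>n\}$ and $\mathbb E(\zeta\mid|\zeta|\le n)$ elsewhere, a truncation also used by Whitmeyer (2026). Then $\zeta_n\to1$ in $L^2$, and $C_{\zeta_n}(k)=C_\zeta(k)$ for $|k|\ge n$.

Let $\eta$ be the sum of an independent copy of $\zeta_n-1$ and a non-degenerate Gaussian noise. If $n$ is large and the Gaussian is small, $z+\eta$ is inner by Proposition 7. Moreover $C_{z+\eta}\ge C_{1+\eta}>C_{\zeta_n}$, so $F=C_{z+\eta}-C_\zeta$ is positive outside $[-n,n]$. By (3) and Jensen's inequality,
$$\int F\,d\phi''=\mathbb E\phi(z+\eta)-\mathbb E\phi(\zeta)\ge\mathbb E\phi(z)-\mathbb E\phi(\zeta)>0 .$$
Apply Lemma 6. □

## 4. Additive mid prices

We now state the main result. It does not require the market to be perfect.

**Theorem 9.** *Let $\rho$ be law invariant and let Assumptions 1 and 2 hold. Suppose that the mid price is additive, and write $m(g)=\mathbb E(gz^*)$.*

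*(A) We have $z^*\in L^2$ and $\mathbb E(z^*z)=\|z^*\|_2^2$ for every $z\in M\cap L^2$. In particular $z^*$ is the element of $M$ with least variance, so it does not depend on $\rho$.*

*Suppose also that the market has a risk premium. Then $z^*$ is not constant. Let $a$ be its span.*

*(B) The risk function $\rho$ is not coherent, and $p\ge2$. The set $\Delta_\rho$ lies in $L^2$, has no common upper or lower bound, and contains every variable with mean one and sufficiently small variance.*

*(C) There is a finite $c>\sigma_2(z^*)$ such that*
$$\{z\in M;\ \sigma_2(z)^2\le c^2-a^2\}\ \subset\ D\ \subset\ \{z\in M;\ \sigma_2(z)\le c\}. \tag{4}$$

*(D) If $a=0$, then $\pi_\rho=\pi_{c\sigma_2-\mathbb E}$ on $L^p$.*

**Proof.** If $z^*$ is constant, then $z^*=1\in M$, there is no risk premium, and (A) is trivial. So assume that $z^*$ is not constant. Then (B) follows from Lemma 5 and Proposition 7.

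Put $c=\sup\{\sigma_2(z);\ z\in\hat D\}$. A small noise can be added to $z^*$, so $c>\sigma_2(z^*)$. By (2) and Theorem 8,
$$\{\zeta\in\hat M;\ \sigma_2(\zeta)^2<c^2-a^2\}\subset\hat D. \tag{5}$$
If $c$ were infinite, $\hat D$ would contain $z^*+X$ for every bounded noise $X$, contrary to (1). So $c<\infty$.

Suppose that (A) fails for some $z\in M\cap L^2$. For small $t>0$, Proposition 7 gives $z^*+t(z-z^*)\in D$, and symmetry gives $z^*-t(z-z^*)\in D$. Choose $v=\pm t(z-z^*)$ so that $\gamma=-\mathbb E(z^*v)>0$. For small $t$ we also have $\|v\|_2^2\le\gamma$.

If $a=0$, put $v'=0$. If $a>0$, round $v$ at random and without bias to the neighbouring points of $H$, and let $v'$ be $v$ minus the rounded value. In both cases
$$v'-v\in H,\qquad\mathbb E(v'\mid\mathcal F)=0,\qquad\|v'\|_2^2\le2a\,\mathbb E|v| .$$
Thus $z^*+v'\in\hat D$ if $t$ is small.

For $\tau\ge0$, let $N_\tau$ be a bounded $H$-valued noise with variance $\tau$. Put
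$$\tau'=\tau+\|v'\|_2^2-\|v\|_2^2+\gamma\ge0,\qquad Q_0=\|z^*\|_2^2+\|v'\|_2^2+\tau .$$
The four elements
$$z^*+v'+N_\tau,\qquad z^*+v+N_{\tau'},\qquad z^*-v-N_{\tau'},\qquad z^*-v'-N_{\tau+2\gamma}$$
of $\hat M$ have second moments $Q_0$, $Q_0-\gamma$, $Q_0+3\gamma$ and $Q_0+2\gamma$, respectively. The first two are congruent modulo $H$, and so are the last two. For congruent variables, the periodic part of $\phi$ cancels in Theorem 8.

Suppose that the first element lies in $\hat D$. Then so does the second by Theorem 8, the third by Lemma 4, and the fourth by Theorem 8. Reflecting once more, $z^*+v'+N_{\tau+2\gamma}\in\hat D$. Starting from $\tau=0$, we obtain elements of $\hat D$ with arbitrarily large variance. This contradicts $c<\infty$ and proves (A).

By (A), $\sigma_2(z)^2=\sigma_2(z^*)^2+\|z-z^*\|_2^2$ on $M\cap L^2$. So moving $z\ne z^*$ towards $z^*$ strictly lowers its variance. Since $D$ is closed, (5) yields (4). Finally, (D) is the case $a=0$ of (4). □

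In a perfect market the theorem gives explicit formulas. When $M\cap L^2\ne\emptyset$, let $y_0$ be its element of least variance. When $Y\subset L^2$, let $\Pi$ be the orthogonal projection onto the closure of $Y$.

**Corollary 10.** *Suppose that the market is perfect.*

*(a) If there is no risk premium, $m$ is additive if and only if the deviation $\rho+\mathbb E$ is even. In that case $m=\mathbb E$.*

*(b) If there is a risk premium and $m$ is additive, then $p\ge2$, $y_0$ exists, and $m$ is the projection price $\mathbb E(y_0g)$. Moreover, if $a$ is the span of $y_0$, there is $r>0$ such that*
$$\sqrt{(r^2-a^2)^+}\;\|g-\Pi g\|_2\le s(g)\le r\,\|g-\Pi g\|_2\qquad\text{for all } g\in L^p. \tag{6}$$

*(c) If $p\geq 2$ and $y_0$ is non-constant with span zero, then $m$ is additive if and only if, for some $r>0$,*
$$\pi_\rho(g)=\mathbb E(y_0g)+r\|g-\Pi g\|_2\qquad\text{for all } g\in L^p .$$

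**Proof.** (a) Here $1\in M$. If $m$ is additive, Theorem 9(A) gives $z^*=1$. An independent copy of any $z\in\Delta_\rho$ lies in $\hat D$, so $2-z\in\Delta_\rho$ by Lemma 4. This symmetry of $\Delta_\rho$ means that $\rho+\mathbb E$ is even. Conversely, if $\Delta_\rho$ is symmetric about $1$, then so is $D$.

(b) We have $z^*=y_0$ and $M\cap L^2=y_0+Y^\perp$. With $r^2=c^2-\sigma_2(y_0)^2$, (4) places $D-y_0$ between two balls of $Y^\perp$. Taking support functions gives (6).

(c) Necessity follows from (b), and sufficiency is immediate. □

Transaction costs make additivity still harder to obtain.

**Corollary 11.** *Suppose that $Y$ is a finite-dimensional subspace and that there is a risk premium. If $m$ is additive, then $z^*$ is a risky element of $Y$ with $\pi(z^*)+\pi(-z^*)=0$. Hence $m$ is never additive when every risky pay-off in $Y$ has a positive spread under $\pi$.*

**Proof.** By Theorem 9(B), $Y\subset L^2\subset L^q$. Since $z^*+Y^\perp\subset M$, part (A) gives $z^*\in Y$. By the Hahn–Banach theorem, $\pi(y)=\max\{\mathbb E(yz);\ z\in M\cap Y\}$ on $Y$. So (A) yields $\pi(\pm z^*)=\pm\|z^*\|_2^2$. □

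**Remark 2.** Theorem 9(D) extends to risk functions that are not homogeneous. Consider a continuous, convex, cash invariant and law invariant risk function on $L^p$, with minimal penalty $\alpha$. Its indifference price is
$$P(g)=\max_{z\in M}\{\mathbb E(gz)-\alpha(z)\}+\min_M\alpha .$$
Keep Assumption 1, and suppose that $\alpha(1+t(\bar z-1))<\infty$ for some $\bar z\in M$ and $t>1$. If $P(g)-P(-g)=2\mathbb E(gz^*)$ for all $g$, with $z^*$ non-constant of span zero, then the restriction of $\alpha$ to $M$ is a non-decreasing function of the variance.

Indeed, by conjugation, $\alpha$ (set to $+\infty$ outside $M$) is symmetric about $z^*$. For $\lambda>\alpha(z^*)$, the set $\{\alpha\le\lambda\}$ is convex, weak* compact and law invariant. It contains $(1-\theta)z^*+\theta(1+t(\bar z-1))$ for small $\theta>0$, so it satisfies Assumption 2. Theorem 9 shows that its intersection with $M$ is given by a variance bound.

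## 5. Dealing with lattice discount factors

The span cannot be removed from Theorem 9. In every perfect market where it is positive, there are other risk functions with an additive mid price, and both constants in (6) are attained.

**Proposition 12.** *Let $p=2$, let the market be perfect, and suppose that $y_0$ exists and has span $a>0$. For every $r\ge\sqrt2\,a$ there is a law invariant $\rho$ satisfying Assumption 2 such that $m$ is additive and*
$$\inf_{g\ne\Pi g}\frac{s(g)}{\|g-\Pi g\|_2}=\sqrt{r^2-a^2},\qquad\sup_{g\ne\Pi g}\frac{s(g)}{\|g-\Pi g\|_2}=r .$$

**Proof.** Let $y_0$ take values in $x_0+a\mathbb Z$, and put
$$\psi(x)=a^2-\operatorname{dist}(x,x_0+2a\mathbb Z)^2 .$$
The function $\phi(x)=x^2+\psi(x)$ is a maximum of affine functions, so it is convex. Define $\rho$ by
$$\Delta_\rho=\{z\in L^2;\ \mathbb E(z)=1,\ \mathbb E\phi(z)\le\|y_0\|_2^2+r^2\}.$$
The inequality is strict at $y_0$, so Assumption 2 holds by continuity. Since $y_0\perp Y^\perp$,
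$$D-y_0=\{w\in Y^\perp;\ Q(w)\le r^2\},\qquad Q(w)=\|w\|_2^2+\mathbb E\psi(y_0+w).$$
The function $\psi$ is symmetric about every point of $x_0+a\mathbb Z$. Hence $Q$ is even and $m$ is additive. As $0\le\psi\le a^2$, the set $D-y_0$ lies between the balls of $Y^\perp$ with radii $\sqrt{r^2-a^2}$ and $r$.

Each of the sets $\{\psi=0\}$ and $\{\psi=a^2\}$ is a coset of $2a\mathbb Z$. On $\hat\Omega$, round $y_0$ without bias to one of them, which adds variance at most $a^2$. Then add a suitable $2a\mathbb Z$-valued noise. Since $r^2-a^2\geq a^2$, we can obtain $y_0+w$ with $\mathbb E(w\mid\mathcal F)=0$ and $Q(w)=r^2$. In the first case $\|w\|_2^2=r^2$, and in the second $\|w\|_2^2=r^2-a^2$.

Lemma 3, with $\xi=y_0$, gives $w_n\in Y^\perp$ such that $\|w_n\|_2\to\|w\|_2$ and $Q(w_n)\to r^2$. As $Q$ is convex and $Q(0)<r^2$, there are $t_n\to1$ with $Q(t_nw_n)=r^2$. So the two radii above are the inradius and the circumradius of $D-y_0$ in $Y^\perp$. These are the infimum and the supremum of its support function $s$ on the unit sphere of $Y^\perp$. □

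## 6. The Conditional Value at Risk

For the *CVaR*, the failure of additivity can be measured exactly. Let $p=1$, $0<\mu_0<1$, and
$$\Delta_\rho=\{z\in L^\infty;\ 0\le z\le1/\mu_0,\ \mathbb E(z)=1\},$$
which corresponds to the confidence level $1-\mu_0$. Let $\kappa$ be the infimum of the numbers $t\ge0$ for which some $\xi\in L^\infty$ satisfies
$$|m(g)-\mathbb E(\xi g)|\le t\,s(g)\qquad\text{for all } g\in L^1. \tag{7}$$
Thus $\kappa$ is the distance from the mid price to the linear rules, measured in half spreads. Any $\xi\in D$ achieves $t=1$.

**Theorem 13.** *In a perfect market satisfying Assumptions 1 and 2,*
$$\kappa=\min_{\xi\in M}\|2\mu_0\xi-1\|_\infty=\sup_{y\in Y,\ y\ne0}\frac{\mathbb E(y)-2\mu_0\pi(y)}{\mathbb E|y|}\ \ge\ |1-2\mu_0| .$$
*In particular, $m$ is additive if and only if $\mu_0=1/2$ and there is no risk premium.*

**Proof.** By Assumption 1, every extreme point of $D$ takes only the values $0$ and $1/\mu_0$. By Assumption 2, $\bar z\in D$ is bounded away from both values. The Krein–Milman theorem then shows that, on any non-null event, each of the two values is taken with positive probability by some element of $D$.

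Fix $t<1$ and put $\theta=(1-t)/(1+t)$. Let $h$ be the support function of $D-\xi$. Then (7) says that $\theta h(-g)\le h(g)$ for all $g$. Equivalently,
$$(1+\theta)\xi-\theta z\in D\qquad\text{for all } z\in D .$$
Since $M$ is affine, this holds if and only if $\xi\in M$ and $0\le(1+\theta)\xi-\theta z\le1/\mu_0$ for all $z\in D$. By the first paragraph, these inequalities amount to $\theta/\mu_0\le(1+\theta)\xi\le1/\mu_0$, that is, to $\|2\mu_0\xi-1\|_\infty\le t$. The choice $\xi=\bar z$ gives a value below one, so the first equality follows.

As $\xi$ ranges over $M$, the function $1-2\mu_0\xi$ ranges over all continuous linear extensions to $L^1$ of the functional $\mathbb E-2\mu_0\pi$ on $Y$. The Hahn–Banach theorem gives the second equality. The lower bound comes from $y=\pm1$. □

## 7. Examples and applications

Take first only the riskless asset, and the *CVaR* with $\mu_0\le1/3$. Split $\Omega$ into three events of probability $1/3$. Each digital pay-off has bid price $0$ and ask price $1$. The three together pay one dollar for sure, yet their mid prices add up to $3/2$.

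Next let a standard normal pay-off $S$ trade at the price $-\lambda$. The first example in Section 7 of Balbás et al. (2010) has $\lambda=0$. In that case, by Corollary 10(a), every even deviation gives $m=\mathbb E$. If $\lambda>0$, then $y_0=1-\lambda S$ has span zero. So, under Assumption 2, additivity forces the prices of the Standard Deviation, however small $\lambda$ is.

In the same market, for the *CVaR* with $\mu_0=1/2$ and $0\le\lambda<\mathbb E|S|$, Theorem 13 gives
$$\kappa=\lambda/\mathbb E|S|\approx1.25\,\lambda .$$
At the 95% confidence level, it gives $\kappa\ge0.9$ in every market to which it applies.

Positive spans arise from tick sizes. On an atomless space, let the only risky asset be uniform on $\{1,\dots,10\}$, with price $5$. Then $y_0=1-\frac2{33}(S-5.5)$ and $a=2/33$. If the mid price is additive with $r=0.5$, then (6) confines $s(g)/\|g-\Pi g\|_2$ to $[0.496,\,0.5]$.

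### 7.1. The role of the assumptions

Let $\Omega=[0,1]\times\{-1,1\}$, with a fair coin as the second coordinate. Let $Y$ consist of all pay-offs that depend only on the first coordinate, priced by a non-constant $y_0\in Y$ that is bounded and bounded away from zero. Reversing the coin maps $z\in M$ to $2y_0-z$ and preserves laws. Hence the mid price of the *CVaR* with $1/\mu_0>\|y_0\|_\infty$ is additive. Here Assumption 2 holds and Assumption 1 fails.

Now let the only risky asset on an atomless space be $1_A$, with $\mu(A)=1/2$ and price $2/3$. Take the *CVaR* with $\mu_0=3/4$. The elements of $D$ equal $4/3$ on $A$. Outside $A$ they are arbitrary $[0,4/3]$-valued variables with conditional mean $2/3$. So $D$ is symmetric, although $\rho$ is coherent and there is a risk premium. Here Assumption 1 holds and Assumption 2 fails.

## 8. Conclusions

For a law invariant risk function, in a nowhere complete market that is free of good deals with a margin, the bid/ask average can be linear only by being the variance-optimal price. With a risk premium, linearity also determines the spread. It must be that of a multiple of the Standard Deviation, up to a sharp correction that vanishes unless the variance-optimal discount factor is lattice valued. Coherent measures are then excluded, and for the *CVaR* in a perfect market the error of the best linear approximation is explicit.

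Assumption 1 can fail when trading is continuous up to maturity and strategies depend on every risk factor. Such models are not covered by our results. The proof of Theorem 9 uses the assumption only to ensure that $\mu$ is atomless and to obtain Lemma 4, so the theorem holds in any atomless model where that lemma can be verified.

## References

Aitchison, P.W., Petty, C.M., Rogers, C.A., 1971. A convex body with a false centre is an ellipsoid. Mathematika 18, 50–59.

Balbás, A., Balbás, R., Garrido, J., 2010. Extending pricing rules with general risk functions. European Journal of Operational Research 201, 23–33.

Bellini, F., Koch-Medina, P., Munari, C., Svindland, G., 2021. Law-invariant functionals that collapse to the mean. Insurance: Mathematics and Economics 98, 83–91.

Castagnoli, E., Maccheroni, F., Marinacci, M., 2004. Choquet insurance pricing: A caveat. Mathematical Finance 14, 481–485.

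Cochrane, J.H., Saá-Requejo, J., 2000. Beyond arbitrage: Good-deal asset price bounds in incomplete markets. Journal of Political Economy 108, 79–119.

Föllmer, H., Schied, A., 2016. Stochastic Finance, fourth ed. De Gruyter, Berlin.

Jaschke, S., Küchler, U., 2001. Coherent risk measures and good-deal bounds. Finance and Stochastics 5, 181–200.

Kingman, J.F.C., Robertson, A.P., 1968. On a theorem of Lyapunov. Journal of the London Mathematical Society 43, 347–351.

Larman, D.G., 1974. A note on the false centre problem. Mathematika 21, 216–227.

Liebrich, F.-B., 2026. A unifying perspective on the collapse to the mean for law-invariant functionals. arXiv:2608.03466.

Lindenstrauss, J., 1966. A short proof of Liapounoff's convexity theorem. Journal of Mathematics and Mechanics 15, 971–972.

Luenberger, D.G., 2001. Projection pricing. Journal of Optimization Theory and Applications 109, 1–25.

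Pomatto, L., Strack, P., Tamuz, O., 2020. Stochastic dominance under independent noise. Journal of Political Economy 128, 1877–1900.

Rockafellar, R.T., Uryasev, S., Zabarankin, M., 2006. Generalized deviations in risk analysis. Finance and Stochastics 10, 51–74.

Rogers, B.W., Ryan, M., 2012. Additivity and uncertainty. Economics Bulletin 32, 1858–1864.

Schweizer, M., 1995. Variance-optimal hedging in discrete time. Mathematics of Operations Research 20, 1–32.

Staum, J., 2004. Fundamental theorems of asset pricing for good deal bounds. Mathematical Finance 14, 141–161.

Whitmeyer, M., 2026. Two moments for risk-monotone additive statistics. arXiv:2608.10883.
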